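\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{fact}{Fact}
\newcommand{\x}{\mathbf{x}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\mathrm{dist}}

\title{On the price of explainability for general clustering objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A clustering is explainable if it is induced by an axis-aligned decision tree with $k$ leaves. The price of this requirement has so far been studied one objective function at a time.

We give a formula for the price of every objective that aggregates the Euclidean distances to the centers through a doubling loss or an Orlicz norm. It is exact up to a constant factor in every fixed dimension $d$, and up to a factor polylogarithmic in $k$ in all dimensions. With a further factor $O(\log^3 n)$ on $n$ points, it holds for all monotone symmetric norms. All the upper bounds come from one random tree, which is built without knowing the objective. As an example, in fixed dimension the sum of $p$-th powers of the distances has price $\Theta(\max\{1,k^{p(1-1/d)-1}\})$, which is bounded exactly when $p\le d/(d-1)$.

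We also show that, under the $\ell_1$ distance, every intra-cluster objective that obeys two mild axioms has price $\Omega(\log k)$. Thus none of them is asymptotically cheaper to explain than $k$-medians.
\end{abstract}

\section{Introduction}

When a clustering supports decisions about people, it matters whether one can say why a point was placed in its group. Dasgupta, Frost, Moshkovitz and Rashtchian \cite{DFMR} proposed to require that the groups be the leaves of a small decision tree, so that each group is described by threshold tests on single features. This requirement may increase the cost of the clustering. The worst-case factor is called the price of explainability.

Laber and Murtinho \cite{LM} bounded this price for four objectives and obtained very different answers. They suggested that such bounds should inform the choice of an objective. Later work sharpened the bounds for $k$-medians and $k$-means, with algorithms tailored to each. Two questions behind the comparison remained open: which property of an objective determines its price, and which objective is the cheapest to explain? We address both.

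\subsection{Problem definition}

Let $k,d\ge2$ and let $\mathcal X$ be a multiset of $n$ points in $\R^d$. A \emph{cut} $(j,\theta)$ sends a point $\x$ to the left if $x_j\le\theta$ and to the right otherwise. A partition of $\mathcal X$ is \emph{explainable} if it is induced by a binary tree of cuts with at most $k$ leaves.

Each group of a partition receives a representative in $\R^d$. Let $v_\x$ be the Euclidean distance from $\x$ to the representative of its group. We consider two families of costs.
\begin{itemize}
\item A \emph{loss objective} is $\sum_\x f(v_\x)$, where $f$ is nondecreasing, vanishes only at $0$, and satisfies $f(2t)\le2^qf(t)$ for some $q\ge1$ and all $t$. Convexity is not required. Examples are $k$-medians, $k$-means and their robust variants.
\item A \emph{norm objective} is $N(v)$, where $N$ is a monotone, permutation-invariant norm on finitely supported sequences. It is an \emph{Orlicz norm} if
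$$N(v)=\inf\Big\{\lambda>0:\ \sum_\x f(|v_\x|/\lambda)\le1\Big\}$$
for a convex $f:[0,\infty)\to[0,\infty]$ with $f(0)=0$. The $\ell_p$ norms, including the $k$-centers objective $\max_\x v_\x$, are Orlicz norms. So is the sum of the $\ell$ largest distances, up to a factor 2.
\end{itemize}
Let $OPT_{exp}$ and $OPT_{unr}$ be the optimal costs of an explainable and of an unrestricted partition into at most $k$ groups. The \emph{price of explainability} $\rho=\rho(k,d)$ is the least number such that $OPT_{exp}\le\rho\cdot OPT_{unr}$ for every instance in $\R^d$. We write $\log$ for $\log_2$ and put $\kappa=\min\{d,\log k\}$. The constants hidden by $O(\cdot)$ are absolute unless we say otherwise.

\subsection{Our contributions}

For an integer $s\in[kd]$, let
$$g(s)=\begin{cases}s^{1-1/d},&\text{if } s\le k,\\ k^{1-1/d}\sqrt{s/k},&\text{otherwise.}\end{cases}$$
Roughly speaking, an adversary needs $s$ points at distance 1 from their centers in order to force one point to distance $g(s)$. We show that the price of an objective is determined by how much it charges for this exchange. For a loss $f$ and for a norm $N$ we define, respectively,
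\begin{equation}\label{eq:formula}
\Lambda=\sup_{s\in[kd],\ r>0}\frac{f(g(s)\,r)}{s\,f(r)}
\qquad\text{and}\qquad
\Lambda=\sup_{s\in[kd],\ m\ge1}\frac{g(s)\,\varphi(m)}{\varphi(sm)},
\end{equation}
where $\varphi(m)$ is the norm of a vector of $m$ ones.

Our main result (Theorem \ref{thm:main}) is that $\rho$ equals $\Lambda$ up to a factor $(2\kappa)^{O(1)}$ for every Orlicz norm, and up to a factor $(2\kappa)^{O(q)}$ for every loss. These factors are constant when $d$ is fixed, and they are always polylogarithmic in $k$. Table \ref{tab} lists some cases. In fixed dimension it follows that a loss has bounded price if and only if $f(tr)\le C\,t^{d/(d-1)}f(r)$ for some $C$ and all $r>0$, $t\ge1$.

\begin{table}[h]
\centering
\caption{The value of (\ref{eq:formula}) for some objectives}\label{tab}
\medskip
\begin{tabular}{l|l}
Objective&$\Lambda$\\\hline
$\sum v_\x^p$, \ $0<p\le d/(d-1)$&$1$\\
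$\sum v_\x^p$, \ $d/(d-1)\le p\le2$&$k^{p(1-1/d)-1}$\\
$\sum v_\x^p$, \ $p\ge2$&$k^{p(1-1/d)-1}\,d^{p/2-1}$\\
Huber loss, truncated quadratic loss&$k^{1-2/d}$\\
sum of the $\ell$ largest distances, any fixed $\ell$&$k^{1-1/d}\sqrt d$
\end{tabular}
\end{table}

The tree behind the upper bound does not depend on the objective (Theorem \ref{thm:tree}). Given any $k$ centers, one random tree explains them at a nearly optimal price for all these objectives. Given also the data, a single tree does so for all monotone symmetric norms simultaneously, with an extra factor $O(\log^3n)$ (Theorem \ref{thm:all}). Thus the objective affects the choice of the centers, but in the worst case it has little effect on how they should be explained.

Finally, we consider objectives that need not involve centers, such as the sum of diameters. We prove that every intra-cluster objective obeying two axioms has price $\Omega((\log k)^{1/p})$ under the $\ell_p$ distance (Theorem \ref{thm:axiom}). For $p=1$ this is matched by $k$-medians. For $p=\infty$, the sum of diameters has price exactly 1.

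\subsection{Related work}

For $k$-centers, \cite{LM} proves the upper bound $O(\sqrt d\,k^{1-1/d})$ and a nearly matching lower bound. Our lower bound for losses and norms is a variant of their construction. One way to read Theorem \ref{thm:main} is that their instance, suitably sized and replicated, is essentially the worst one for every such objective.

For $k$-medians in $\ell_1$ the price is $\Theta(\log k)$ \cite{DFMR,GPSY,MS23}, and it is $O(d\log^2d)$ in dimension $d$ \cite{EMN}. For Euclidean $k$-medians it lies between $\Omega(\log k)$ \cite{MS21} and $O(\log^{5/4}k\log\log k)$ \cite{MPS}. Since $\Lambda=1$ for this objective, some factor growing with $\kappa$ is necessary in our theorem. For $k$-means the price lies between $\Omega(k)$ \cite{EMN,GJPS} and $O(k\log\log k)$ \cite{GPSY}. The cost $\sum\|\x-\cc\|_p^p$ is treated in \cite{GJPS}, with a different distribution of cuts for each $p$. In high dimension we do not improve these individual bounds; our contribution there is the generality.

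The closest work is that of Charikar and Hu \cite{CH}. They determine the price of $k$-means as $k^{1-2/d}$ up to polylogarithmic factors in $k$, with the upper bound $O(\log k\log\log k)$ in the plane. Our theorem removes these factors in every fixed dimension. We borrow two of their ideas: forbidding thresholds by a volume argument, and using the fact that a point separated from its center lies near the boundary of its cell. The first part of Lemma \ref{lem:safe} is essentially their volume lemma. The moment bounds and the uniform bound that follow it are, to our knowledge, new.

We also use the monotonicity of the distance to a fallback center, as in \cite{MS21,MPS}. Our algorithm for high dimensions is the median-based algorithm of \cite{MS21} with three kinds of cuts removed. Theorem \ref{thm:axiom} builds on the hitting-set instance of \cite{GPSY}, and its axiomatic viewpoint goes back to \cite{K}. Unrestricted clustering under symmetric norms is studied in \cite{CS}. Describing a symmetric norm through $\varphi$ is classical in interpolation theory \cite{BS}.

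\section{The price of explainability for losses and norms}

\subsection{Lower bound}

We adapt the digit-rotation instance of \cite{LM} so as to control the number of points that are not centers.

\begin{lemma}\label{lem:instance}
For every $s\in[kd]$ there is a set in $\R^d$ formed by $k$ centers and at most $2s$ other points, each within distance 1 of a center, such that every tree with at most $k$ leaves has a leaf containing two points at distance at least $g(s)/(300\kappa^2)$. Apart from a core of at most $3s$ points, the set consists of remote centers, which can be placed arbitrarily far from all other points.
\end{lemma}

\begin{proof}
For $s=1$, let the core be a center and a point at distance 1 from it. Two of the $k+1$ points must share a leaf.

For $s\ge2$, put $a=\min\{s,k\}$ and $u=\lfloor s/a\rfloor\le d$, so that $g(s)\le a^{1-1/d}\sqrt{2u}$. Let $\ell$ be the largest integer with $\ell\le d$ and $\ell^\ell\le a$, and let $b=\lfloor a^{1/\ell}\rfloor$. Then $\ell\le\kappa$ and $b\ge\max\{2,\ell\}$, so $b^{\ell-1}\ge a^{1-1/\ell}/e$. If $\ell<d$, then $a^{1/\ell}\le(\ell+1)^{1+1/\ell}\le4\ell$. In all cases,
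$$b^{\ell-1}\ge a^{1-1/d}/(4e\ell).$$

For each $i\in\{0,\dots,b^\ell-1\}$, form a block of $\ell$ numbers by cyclically rotating the $\ell$ digits of $i$ in base $b$. The center $\cc^i$ consists of $w=\min\{u,\lfloor d/\ell\rfloor\}\ge u/(2\ell)$ copies of this block, followed by zeros. For each copy we add two satellites of $\cc^i$: one adds $3/4$ to all coordinates of that copy, and the other subtracts $3/4$. The core thus has $b^\ell\le s$ centers and $2wb^\ell\le2s$ satellites. The other $k-b^\ell$ centers are remote.

A left rotation maps a number $x$ with leading digit $x'$ to $bx-(b^\ell-1)x'$. For $i\ne i'$, some rotation makes the leading digits differ. The differences $\delta,\delta'$ between $\cc^i$ and $\cc^{i'}$ in this rotation and the next satisfy $|b\delta-\delta'|\ge b^\ell-1$. Hence one of them is, in absolute value, an integer of size at least $(b^\ell-1)/(b+1)\ge b^{\ell-1}/3$. A change by $3/4$ preserves at least a quarter of this difference. So $\cc^i$ and its satellites are at distance at least $\sqrt w\,b^{\ell-1}/12$ from every other center.

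If two centers share a leaf, that leaf has two points at least this far apart. Otherwise every leaf contains one center, and we consider the first cut that splits the core. In its coordinate the core centers take all the values $0,\dots,b^\ell-1$, so it separates some satellite from its center. This satellite shares a leaf with another center. We finish by scaling by $1/\sqrt\ell$ and noting that $\sqrt{w/\ell}\;b^{\ell-1}/12\ge g(s)/(96e\ell^2)$.
\end{proof}

\begin{prop}\label{prop:lower}
Every loss objective has $\rho\ge\frac12(1200\kappa^2)^{-q}\Lambda$. For every norm objective, $s\in[kd]$ and $m\ge1$, some instance with at most $3sm+k$ points has
$$\frac{OPT_{exp}}{OPT_{unr}}\ge\frac1{1200\kappa^2}\cdot\frac{g(s)\varphi(m)}{\varphi(sm)}.$$
\end{prop}

\begin{proof}
Whatever the representatives are, one of the two points given by Lemma \ref{lem:instance} is at distance at least $L=g(s)/(600\kappa^2)$ from its representative.

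For a loss, scale the instance by $r$. Then $OPT_{unr}\le2sf(r)$, while $OPT_{exp}\ge f(Lr)\ge(1200\kappa^2)^{-q}f(g(s)r)$.

For a norm, take $m$ copies of each core point. Then $OPT_{unr}\le\varphi(2sm)\le2\varphi(sm)$. If the remote centers are far enough, $OPT_{exp}\ge L\varphi(m)$.
\end{proof}

\subsection{Upper bound}

Let $S$ be a set of $k$ centers. A \emph{tree for $S$} has exactly one center in each leaf. We write $T(\x)$ for the center in the leaf reached by $\x$. The following result is proved in Section \ref{sec:low} for $d\le\log k$ and in Section \ref{sec:high} for $d>\log k$.

\begin{thm}\label{thm:tree}
There is $\beta=(2\kappa)^{O(1)}$ with the following property. For every set $S$ of $k$ centers in $\R^d$ there is a random tree $T$ for $S$ such that every $\x\in\R^d$ satisfies
$$\|\x-T(\x)\|_2\le\beta\cdot g(s_\x)\cdot\dist(\x,S)$$
for a random integer $s_\x\in[kd]$ with $\E s_\x\le2$.
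\end{thm}

In the rest of this section, $v_\x=\dist(\x,S)$ and $w_\x=\|\x-T(\x)\|_2$.

\begin{thm}\label{thm:main}
The price of explainability is within a factor $(2\kappa)^{O(q)}$ of $\Lambda$ for every loss objective, and within a factor $(2\kappa)^{O(1)}$ of $\Lambda$ for every Orlicz norm.
\end{thm}

\begin{proof}
Proposition \ref{prop:lower} gives the lower bounds. For the upper bounds, apply Theorem \ref{thm:tree} to a set $S$ containing the representatives of an unrestricted clustering. For a loss,
$$\E f(w_\x)\le(2\beta)^q\,\E f(g(s_\x)v_\x)\le(2\beta)^q\Lambda\,\E s_\x\,f(v_\x)\le2(2\beta)^q\Lambda f(v_\x),$$
and we sum over $\x$.

For an Orlicz norm, let $\tau(m)=1/\varphi(m)=\sup\{t:f(t)\le1/m\}$. By definition of $\Lambda$ we have $g(s)\tau(sm)\le\Lambda\tau(m)$. We claim that
\begin{equation}\label{eq:orlicz}
sf(r)\le1\quad\Longrightarrow\quad f\Big(\frac{g(s)r}{2\Lambda}\Big)\le2sf(r).
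\end{equation}
Indeed, if an integer $m\ge1$ satisfies $smf(r)\le1$, then $r\le\tau(sm)$. Thus $g(s)r/(2\Lambda)<\tau(m)$, and $f$ is at most $1/m$ at this point. We take $m=\lfloor1/(sf(r))\rfloor$, or let $m\to\infty$ if $f(r)=0$.

If $v=0$ then $w=0$. Otherwise, scale the instance so that $N(v)=1/5$. Then $\sum f(4v_\x)\le1$, and convexity gives $\sum f(v_\x)\le1/4$. Hence some outcome of $T$ has $\sum s_\x f(v_\x)\le1/2$. By (\ref{eq:orlicz}), this outcome satisfies $\sum f(w_\x/(2\beta\Lambda))\le1$. Therefore $N(w)\le2\beta\Lambda=10\beta\Lambda N(v)$.
\end{proof}

For a general norm $N$, let $\Lambda_n(N)$ be the supremum in (\ref{eq:formula}) restricted to $sm\le n$. By Proposition \ref{prop:lower}, the ratio $\Lambda_n(N)/(1200\kappa^2)$ is unavoidable on instances with at most $3n+k$ points. One tree nearly attains it for all norms.

\begin{thm}\label{thm:all}
For every multiset of $n\ge2$ points and every set $S$ of $k$ centers, there is a tree for $S$ such that, simultaneously for all monotone symmetric norms $N$,
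$$N(w)\le O(\beta\log^3n)\cdot\Lambda_n(N)\cdot N(v).$$
\end{thm}

\begin{proof}
Number the points so that $v_1\ge\dots\ge v_n$. Let $J=1+\log n$ and $B=4J^2$. For each power of two $m\le n$, put
$$V_m=\max\{g(s)v_{sm}:\ s\in[kd],\ sm\le n\},$$
and call $i$ \emph{bad for $m$} if $w_i>\beta BV_m$.

Let $i\ge m$ and $s=\lfloor i/m\rfloor$. If $s\ge kd$, then $w_i\le\beta g(kd)v_i\le\beta V_m$. Otherwise $v_i\le V_m/g(s)$, so $i$ is bad only if $g(s_i)>Bg(s)$. Since $g$ is increasing and $g(s)/s$ is nonincreasing, this requires $s_i>Bs$, an event of probability at most $2/(Bs)$. The expected number of bad indices $i\ge m$ is therefore at most $2mJ/B=m/(2J)$. By Markov's inequality and a union bound, some outcome has fewer than $m$ of them for every $m$.

Fix this outcome and sort its distances as $w_1^*\ge\dots\ge w_n^*$. At most $2m-2$ indices are bad for $m$. Given $j\le n$, choose the power of two $m$ with $2m-1\le j<4m-1$. Then $w_j^*\le\beta BV_m$. Every norm satisfies $\varphi(j)\le4\varphi(m)$ and $\varphi(sm)v_{sm}\le N(v)$, so
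$$\varphi(j)\,w_j^*\le4\beta B\,\varphi(m)V_m\le4\beta B\,\Lambda_n(N)\,N(v).$$
Finally, by the triangle inequality, $N(w)$ is at most the sum of $\varphi(j)w_j^*$ over the at most $J$ powers of two $j\le n$.
\end{proof}

\section{A tree for low dimensions}\label{sec:low}

We prove Theorem \ref{thm:tree} with $\beta=d^{O(1)}$. A factor $\sqrt d$ is affordable, so \emph{all distances in this section are $\ell_\infty$ distances}. We write $B(\pp,R)$ for a closed ball and put
$$z=\frac d{d-1},\qquad d'=d-\frac12,\qquad A=2^{12}.$$

For a node $u$, let $S_u$ be the set of centers that reach $u$, let $H_u$ be their bounding box, and let $\Delta_u$ be its longest side. The \emph{walls} of $u$ are the $2d$ hyperplanes that bound $H_u$. Let $j$ be a coordinate in which $H_u$ has length $\Delta=\Delta_u>0$, and let $\theta$ lie in the middle third of that side. For $\cc\in S_u$, let $M(\cc,\theta)$ be the distance from $\cc$ to the nearest center of $S_u$ on the other side of the cut $(j,\theta)$.

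We call $\theta$ \emph{safe} if every $\cc\in S_u$ satisfies the following, with $M=M(\cc,\theta)$:
\begin{itemize}
\item[(S1)] $|c_j-\theta|\ge\Delta/(32k)$;
\item[(S2)] $|c_j-\theta|\ge\Delta\,(M/(A\Delta))^{d}$;
\item[(S3)] $|c_j-\theta|\ge\Delta\,(M/(A\Delta))^{d'}$, if $\cc$ is within distance $M$ of a wall.
\end{itemize}
In words, a safe cut passes close to a center only if the other side offers a nearby replacement. The requirement is stricter next to a wall.

\begin{algorithm}[H]
\caption{{\tt Ex-LowDim}($u$: node)}
\begin{algorithmic}
\small
\IF{$|S_u|>1$}
\STATE $j\leftarrow$ a coordinate in which $H_u$ is longest
\STATE Draw $\theta$ uniformly from the safe values in the middle third of that side
\STATE Split $u$ with the cut $(j,\theta)$ and call {\tt Ex-LowDim} on both children
\ENDIF
\end{algorithmic}
\end{algorithm}

\subsection{Analysis: overview}

The \emph{stretch} of $\x$ is $\sigma(\x)=\|\x-T(\x)\|/\dist(\x,S)$, with $\sigma(\x)=1$ for $\x\in S$. We prove that
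\begin{equation}\label{eq:moment}
\E\,\sigma(\x)^z\le d^{O(1)}\quad\text{for every }\x,
\end{equation}
and that there is an event of probability at least $1/2$ on which
\begin{equation}\label{eq:uniform}
\sigma(\x)\le d^{O(1)}k^{1/z}\quad\text{for all }\x\in\R^d.
\end{equation}
Conditioning on this event at most doubles the moment in (\ref{eq:moment}). For a suitable $\beta=d^{O(1)}$, the integer $s_\x=\lceil(\sigma(\x)/\beta)^z\rceil$ then lies in $[k]$, has mean at most 2, and satisfies $\sigma(\x)\le\beta g(s_\x)$. This gives Theorem \ref{thm:tree}.

The difficulty is that a point may lose its center many times. Condition (S2) controls the first loss in the $z$-th moment, with no room to spare. After that loss, however, the point lies next to a wall, and (S3) controls all later losses in a moment of order $y>z$. The gap between $y$ and $z$ also makes a union bound over only $O(k)$ balls sufficient for (\ref{eq:uniform}).

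\subsection{Analysis: proofs}

\begin{lemma}\label{lem:safe}
The unsafe values have measure at most $\Delta/6$. Hence $\theta$ has density at most $6/\Delta$.
\end{lemma}

\begin{proof}
Condition (S1) excludes measure at most $\Delta/16$. Consider the values $\theta$ at which (S2) fails for some center with $c_j<\theta$. They are covered by the corresponding intervals $[c_j,\theta]$. By the Vitali covering lemma, their measure is at most 5 times the total length of a disjoint subfamily. To each interval of this subfamily we attach the open cube of side $M/4$ given by
$$c_j+M/4<x_j<c_j+M/2,\qquad|x_h-c_h|<M/8\ \text{ for }h\ne j.$$

These cubes are disjoint. To see this, take intervals $[c_j,\theta]$ and $[c_j',\theta']$ with $\theta<c_j'$, and note that $\|\cc-\cc'\|\ge M$. A common point of their cubes would give $c_j'+M'/4<c_j+M/2$, so that $M'<2M$ and $0<c_j'-c_j<M/2$. It would also give $|c_h-c_h'|<(M+M')/8<M$ for $h\ne j$. This contradicts $\|\cc-\cc'\|\ge M$.

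As $M\le\Delta$, all the cubes lie in one cube of side $2\Delta$. Thus $\sum(M/(8\Delta))^d\le1$, and the measure in question is at most $5\Delta(8/A)^d$.

We repeat the construction for (S3). The cubes with $2^{-i-1}\Delta<M\le2^{-i}\Delta$ now lie in $2d$ slabs of thickness $4\cdot2^{-i}\Delta$ around the walls. For these cubes, $\sum(M/(8\Delta))^d\le4d\,2^{-i}$. Summing over $i\ge0$,
$$\sum(M/(8\Delta))^{d'}\le\sum_{i\ge0}4d\,2^{-i}\cdot4\cdot2^{i/2}\le55d.$$
Centers with $c_j>\theta$ are symmetric. Altogether, (S2) and (S3) exclude measure at most $10\Delta(1+55d)\,2^{-9d'}\le\Delta/10$, and $1/16+1/10<1/6$.
\end{proof}

Each cut shortens a longest side to at most $2/3$ of its length. So along any path, $\Delta_u$ never increases, and it shrinks by a factor $2/3$ within $d$ steps. Since $1-(2/3)^\eta\ge\eta/3$ for $\eta\in(0,1]$, we obtain the following.

\begin{fact}\label{fact:sum}
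For $R>0$ and $\eta\in(0,1]$, the sum of $(R/\Delta_u)^\eta$ over the nodes $u$ of a downward path that have $\Delta_u\ge R$ is at most $3d/\eta$.
\end{fact}

A ball $B=B(\pp,R)$, with $R>0$, is \emph{exposed at $u$} if it contains a center of $S_u$ and is not contained in the interior of $H_u$. Let $D(B,u)$ be the largest distance from $\pp$ to a center whose leaf is reached by some point of $B$ sent down from $u$. Put
$$y=\frac{d-1/4}{d-5/4},\qquad\eta=1-y\Big(1-\frac1{d'}\Big)=\frac1{4(d-5/4)(d-1/2)}.$$
Then $y\le7/3$ and $\eta\le1$, and both $y-z$ and $\eta$ are at least $1/(4d^2)$.

\begin{lemma}\label{lem:exposed}
If $B=B(\pp,R)$ is exposed at $u$, then $\E\,D(B,u)^y\le d^{O(1)}R^y$. The expectation is over the subtree rooted at $u$.
\end{lemma}

\begin{proof}
Let $P(a,C)$ be the statement that
$$\E\,(D(B,u)/R)^y\le C\max\{1,\Delta_u/R\}^a$$
for all nodes and all balls exposed at them. Since $D(B,u)\le R+\Delta_u$, the statement $P(y,2^y)$ holds. We show, for $a\ge0$ and $C\ge1$, that $P(a,C)$ implies $P(a',O(d^3)C)$, where $a'=\max\{0,\,a/d'-\eta/2\}$. Twelve applications reach the exponent 0, because $y/(d')^{12}\le\eta/2$.

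Follow $B$ down from $u$ for as long as the cuts miss it. It remains exposed. If it reaches a node with $\Delta\le R$, then $D(B,u)\le2R$. At a node with $\delta=R/\Delta<1$, the cut meets $B$ with probability at most $12\delta$.

Suppose that it does, and let $\cc$ be a center of the node that lies in $B$. Then $\cc$ is within $2R$ of the cut and within $2R$ of a wall. Either $M(\cc,\theta)<2R$ or (S3) applies, and in both cases $M(\cc,\theta)\le2A\Delta\delta^{1/d'}$. Hence the concentric ball of radius $R'=3A\Delta\delta^{1/d'}\ge R$ is exposed at both children. We have $R'/R=3A\delta^{1/d'-1}$ and $\Delta/R'\le\delta^{-1/d'}$. Applying $P(a,C)$ to the two children gives
$$\E\,(D(B,u)/R)^y\le2^y+24(3A)^y\,C\cdot\E\sum\delta^{\,\eta-a/d'},$$
where the sum runs over the visited nodes with $\delta<1$. These nodes have $\delta\ge R/\Delta_u$, so each term is at most $(\Delta_u/R)^{a'}\delta^{\eta/2}$. By Fact \ref{fact:sum}, $\sum\delta^{\eta/2}\le6d/\eta\le24d^3$.
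\end{proof}

\begin{lemma}
Inequality (\ref{eq:moment}) holds.
\end{lemma}

\begin{proof}
Let $\cc$ be a center nearest to $\x$, at distance $r>0$. Let $M^*$ be the value of $M(\cc,\theta)$ at the first cut that separates $\x$ from $\cc$, and let $M^*=0$ if there is no such cut. That cut passes within $r$ of both points, so $B(\x,r+M^*)$ is exposed at the child that receives $\x$. By Lemma \ref{lem:exposed} and Jensen's inequality,
$$\E\|\x-T(\x)\|^z\le d^{O(1)}\,\E(r+M^*)^z.$$

Let $u_0,u_1,\dots$ be the path of $\cc$, and write $\Delta_i$ and $M_i$ for the quantities at $u_i$. Let $I(j,\theta)$ be the set of indices $i$ such that $u_i$ is cut in coordinate $j$ and $\theta$ is among the values that may be drawn there. By Lemma \ref{lem:safe},
$$\E(M^*)^z\le6\,\E\sum_{j=1}^d\int_{c_j-r}^{c_j+r}\ \sum_{i\in I(j,\theta)}\frac{M_i(\cc,\theta)^z}{\Delta_i}\,d\theta.$$
Fix the path and $(j,\theta)$, and let $l$ be the last index in $I(j,\theta)$. The sets of centers shrink along the path, so $M_i(\cc,\theta)\le M_l(\cc,\theta)$ for $i\in I(j,\theta)$. Condition (S2) at $u_l$ gives $M_l(\cc,\theta)^z\le A^zr^{z-1}\Delta_l$. By Fact \ref{fact:sum}, the inner sum is at most $3dA^zr^{z-1}$. Therefore $\E(M^*)^z\le36d^2A^zr^z$.
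\end{proof}

\begin{lemma}
Inequality (\ref{eq:uniform}) holds on an event of probability at least $1/2$.
\end{lemma}

\begin{proof}
\emph{Step 1: there are $O(k)$ relevant locations.} Let $\varepsilon$ range over the integer powers of two. Let $N_\varepsilon$ be the shortest prefix of a farthest-first traversal of $S$ \cite{G} that is within distance $\varepsilon$ of every center. These sets are nested, and the points of $N_\varepsilon$ are more than $\varepsilon$ apart. Call $(\pp,\varepsilon)$ \emph{active} if $\pp\in N_\varepsilon$ and another point of $N_\varepsilon$ lies within $19\varepsilon$ of $\pp$.

For an active pair, $\pp$ or its neighbor is missing from $N_{64\varepsilon}$. Moreover, no point is within $19\varepsilon$ of two points of $N_{64\varepsilon}$. So at most $2(|N_\varepsilon|-|N_{64\varepsilon}|)$ pairs are active at scale $\varepsilon$, and at most $12k$ pairs are active in total.

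\medskip
\emph{Step 2: wounds.} A \emph{wound} of an active pair $(\pp,\varepsilon)$ consists of a node $u$, with cut $(j,\theta)$, and a child $u'$ of $u$, such that some point of $B(\pp,2\varepsilon)$ reaches $u$ and
$$|\theta-p_j|\le18\varepsilon,\qquad6\varepsilon<\dist(\pp,S_{u'})\le18\varepsilon.$$
The ball $B(\pp,18\varepsilon)$ is then exposed at $u'$, and we write $D=D(B(\pp,18\varepsilon),u')$. Let $\xi$ be the minimum of $\varepsilon$ and of the numbers $|c_j-\theta|$ for $\cc\in S_u\cap B(\pp,4\varepsilon)$. The \emph{depth} of the wound is $t=\varepsilon/\xi\ge1$.

If $t>1$, the center $\cc$ that attains $\xi$ is not in $S_{u'}$, and $M(\cc,\theta)>2\varepsilon$. So (S2) gives $t\le A(\Delta_u/\xi)^{1/z}$. Using (S1) and $\xi=\varepsilon/t$, respectively, we obtain
\begin{equation}\label{eq:depth}
t\le A(32k)^{1/z}\qquad\text{and}\qquad\Delta_u\ge\varepsilon\,t^{z-1}/A^z.
\end{equation}
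The first inequality clearly holds for $t=1$ as well.

\medskip
\emph{Step 3: a large stretch requires a wound.} Let $\sigma(\x)>16$ and $r=\dist(\x,S)$. Let $u'$ be the first node on the path of $\x$ with $\dist(\x,S_{u'})>16r$, and let $u$ be its parent. Choose $\varepsilon$ with $8\varepsilon\le\dist(\x,S_{u'})<16\varepsilon$. Then $r<\varepsilon$, so some $\pp\in N_\varepsilon$ has $\|\x-\pp\|<2\varepsilon$. It follows that $6\varepsilon<\dist(\pp,S_{u'})<18\varepsilon$, which also shows that $(\pp,\varepsilon)$ is active.

Let $\cc$ be a center of $S_u$ nearest to $\x$, at distance $r_1\le16r<16\varepsilon$. The cut of $u$ separates $\x$ from $\cc$, so it passes within $18\varepsilon$ of $\pp$. Thus $(u,u')$ is a wound. If $r_1\le2\varepsilon$, then $\cc\in B(\pp,4\varepsilon)$ and $\xi\le r_1$. Otherwise $\xi\le\varepsilon<r_1$. In both cases $\varepsilon=t\xi\le16tr$.

Put $G=144d$, and call a wound \emph{large} if $\Delta_u\ge G\varepsilon$. If our wound is not large, then $\|\x-T(\x)\|\le r_1+\Delta_u\le16r(1+Gt)$, and (\ref{eq:depth}) gives (\ref{eq:uniform}). If it is large, we use $\|\x-T(\x)\|\le2\varepsilon+D$, that is,
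$$\sigma(\x)\le16\,t\,(2+D/\varepsilon).$$
Say that a large wound \emph{fails} if $t(2+D/\varepsilon)>K$. It remains to find $K=d^{O(1)}k^{1/z}$ for which, with probability at least $1/2$, no wound fails.

\medskip
\emph{Step 4: counting large wounds.} Fix an active pair. The nodes with $\Delta_u\ge G\varepsilon$ that are reached by some point of $B(\pp,2\varepsilon)$ form a subtree. We split it into paths: at each branching, the current path continues to the left and a new one starts on the right. A branching at $u$ requires the cut to meet the ball, which has probability at most $24\varepsilon/\Delta_u$. By Fact \ref{fact:sum}, each path, conditioned on its start, creates at most $72d/G=1/2$ new paths in expectation. The expected number of paths is thus at most 2.

Consider one path. A node has a wound with probability at most $216\varepsilon/\Delta_u$, and it has at most two, so the path has $O(1)$ wounds in expectation. Now let $t_0>1$. In a wound of depth at least $t_0$, the set $S_u\cap B(\pp,4\varepsilon)$ is nonempty and lies on one side of the cut. So $\theta$ is at most $\varepsilon/t_0$ above its largest $j$-th coordinate, or at most $\varepsilon/t_0$ below its smallest one. This has probability at most $12\varepsilon/(t_0\Delta_u)$. By (\ref{eq:depth}), only nodes with $\Delta_u\ge\varepsilon t_0^{z-1}/A^z$ can have such a wound. Fact \ref{fact:sum} bounds their expected number on the path by $36dA^zt_0^{-z}$.

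Hence, for every $t_0\ge1$, the pair has $O(d)\,t_0^{-z}$ large wounds of depth at least $t_0$ in expectation.

\medskip
\emph{Step 5: the union bound.} A wound and its depth are determined by the cuts at $u$ and above. By Lemma \ref{lem:exposed} and Markov's inequality, a large wound with depth in $[2^i,2^{i+1})$ fails with conditional probability at most $d^{O(1)}(2^i/K)^y$. So the expected number of failing wounds is at most
$$12k\cdot d^{O(1)}\sum_{i\ge0}2^{-iz}\min\{1,(2^i/K)^y\}\le d^{O(1)}\,k\,K^{-z},$$
where we used $y-z\ge1/(4d^2)$. A suitable $K=d^{O(1)}k^{1/z}$ makes this at most $1/2$.
\end{proof}

\section{A tree for high dimensions}\label{sec:high}

We now prove Theorem \ref{thm:tree} for $d>\log k$, with $\beta=O(\log^3k)$. Distances and stretches are Euclidean again.

The tree is built in \emph{rounds}. A round starts at a leaf with a set $U$ of at least two centers, of diameter $\Delta$. Let $\mu$ be a coordinate-wise median of $U$. For $\cc\in U$ and each coordinate $j$, at least half of the centers $\cc'$ have $|c_j'-c_j|\ge|\mu_j-c_j|$. Squaring, averaging over $\cc'$ and summing over $j$ gives $\|\cc-\mu\|\le\sqrt2\,\Delta$.

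Call $\cc\in U$ \emph{central} if $\|\cc-\mu\|\le\Delta/(64\sqrt k)$. A cut $(j,\theta)$ with offset $\omega=|\theta-\mu_j|$ is \emph{allowed} if
\begin{itemize}
\item[(H1)] $\Delta/(16\sqrt d)\le\omega\le2\Delta$;
\item[(H2)] $|c_j-\theta|\ge\omega/(16k)$ for every $\cc\in U$;
\item[(H3)] $\omega\ge2|c_j-\mu_j|$ for every central $\cc$.
\end{itemize}
Let $\nu$ be the measure on allowed cuts that has density $\omega/\Delta^2$ in each coordinate. The \emph{main leaf} is the leaf of the round's subtree that $\mu$ reaches.

\begin{algorithm}[H]
\caption{{\tt Ex-HighDim}($U$: set of at least two centers)}
\begin{algorithmic}
\small
\WHILE{the main leaf has more than $|U|/2$ centers and one of them is farther than $\Delta/4$ from $\mu$}
\STATE Take the next cut of a Poisson process with intensity $\nu$ per unit of time
\STATE Apply it to the main leaf if it separates two centers of that leaf
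\ENDWHILE
\STATE Call {\tt Ex-HighDim} on each resulting leaf that has at least two centers
\end{algorithmic}
\end{algorithm}

Each leaf produced by a round has at most $|U|/2$ centers, or its centers have diameter at most $\Delta/2$.

\begin{lemma}\label{lem:time}
The expected duration of a round is at most $50(1+\ln k)$.
\end{lemma}

\begin{proof}
Let $\|\cc-\mu\|>\Delta/4$ and $a_j=|c_j-\mu_j|$. Let $b_j$ be the largest value of $|c_j'-\mu_j|$ over central $\cc'$, or 0 if there is none. Then $\sum_jb_j^2\le\Delta^2/4096$.

The integral of $\omega$ over the thresholds between $\mu_j$ and $c_j$ is $a_j^2/2$. Conditions (H1), (H2) and (H3) remove at most $\Delta^2/(512d)$, $a_j^2/8$ and $2b_j^2$ from it, respectively. So the cuts that separate $\cc$ from $\mu$ have measure at least
$$\frac38\cdot\frac1{16}-\frac1{512}-\frac1{2048}>\frac1{50}.$$
While the round lasts, the main leaf has a center on the same side of every cut as $\mu$. Hence the first cut that separates $\cc$ from $\mu$ removes $\cc$ from the main leaf. By a union bound, the duration exceeds $t$ with probability at most $\min\{1,ke^{-t/50}\}$, and we integrate over $t$.
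\end{proof}

\begin{lemma}\label{lem:high}
Every $\x$ satisfies $\E\,\sigma(\x)=O(\log^3k)$, $\E\,\sigma(\x)^2=O(k\log^3k)$ and $\sigma(\x)\le257k\sqrt d$.
\end{lemma}

\begin{proof}
Let $\cc$ be a center nearest to $\x$, at distance $r>0$, and let $r_j=|x_j-c_j|$. If the two points are first separated in a round of diameter $\Delta$, then $\sigma(\x)\le1+\Delta/r$. By (H1) and (H2), a separating cut has $\Delta/(16\sqrt d)\le\omega\le16kr_j$. This proves the last claim.

In a given round, let $h$ be the measure of the cuts that separate $\x$ from $\cc$. In coordinate $j$ they lie in an interval of length $r_j$, and they have $\omega\le16kr_j$ and $\omega\le|c_j-\mu_j|+r_j$. If $\cc$ is central, (H3) turns the second bound into $\omega\le2r_j$. With the Cauchy--Schwarz inequality we get
$$h\le\frac{16kr^2}{\Delta^2}\ \text{ always},\qquad h\le\frac{3r}\Delta\ \text{ if }\Delta\ge r,\qquad h\le\frac{2r^2}{\Delta^2}\ \text{ if $\cc$ is central}.$$
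By Lemma \ref{lem:time} and optional stopping, the round separates the two points with probability at most $O(\log k)\,h$.

We now count the rounds on the path of $\cc$. There are fewer than $k$ of them. At most $\log k$ have their diameter in a given range $[\lambda,2\lambda)$, since each of these but the last halves the number of centers. Thus the sum of $r/\Delta$ over the rounds with $\Delta\ge r$ is at most $2\log k$.

We claim that $\cc$ is central in all but $O(\log^2k)$ rounds. Let $L=\lceil\log(64k)\rceil$. Suppose that, $L$ rounds after starting from $U$, more than half of $U$ is still with $\cc$. Then each of these rounds halved the diameter, so this majority lies within $\Delta/(64k)$ of $\cc$. The median $\mu$ lies in the bounding box of the majority, and hence $\|\cc-\mu\|\le\sqrt k\cdot\Delta/(64k)$. So $\cc$ was central in $U$. Therefore, whenever $\cc$ is not central, the number of centers halves within $L$ rounds, which proves the claim.

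Summing over the rounds, with the central ones last in each sum, we obtain
\begin{align*}
\E\,\sigma(\x)&\le2+O(\log k)\,\big(3\cdot O(\log^2k)+4\log k\big),\\
\E\,\sigma(\x)^2&\le2+O(\log k)\,\big(16k\cdot O(\log^2k)+2k\big).\qedhere
\end{align*}
\end{proof}

For $d>\log k$ we have $k^{1/d}\le2$, so $g(s)\ge\frac12\min\{s,\sqrt{ks}\}$. Hence $\sigma(\x)\le\beta g(s_\x)$ holds for
$$s_\x=\Big\lceil\max\Big\{\frac{2\sigma(\x)}\beta,\ \frac{4\sigma(\x)^2}{\beta^2k}\Big\}\Big\rceil.$$
By Lemma \ref{lem:high}, a suitable $\beta=O(\log^3k)$ gives $s_\x\le kd$ and $\E s_\x\le2$. This completes the proof of Theorem \ref{thm:tree}.

\section{General intra-cluster objectives}

We finally ask whether some objective of a different form is cheaper to explain than $k$-medians. In this section distances are $\ell_p$ distances and the dimension is unrestricted. Let $F$ assign a cost to every partition $\mathcal C$ of a finite set of points. For $\gamma\ge1$, we call $F$ \emph{$\gamma$-regular} if it obeys two axioms.
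\begin{itemize}
\item[(A1)] \emph{Spreading the groups increases the cost.} Suppose that the non-singleton groups of $\mathcal C$ map injectively into distinct groups of $\mathcal C'$, and that every distance within a group is multiplied by at least $\lambda>0$. Then $F(\mathcal C')\ge\lambda F(\mathcal C)/\gamma$.
\item[(A2)] \emph{Polynomial growth.} If $\mathcal C$ has $n$ points and the largest diameter of its groups is $\Delta$, then $\Delta/\gamma\le F(\mathcal C)\le n^\gamma\Delta$.
\end{itemize}
By the triangle inequality, every norm objective with $\varphi(1)=1$ is 2-regular. So are the sum of radii, the sum of diameters, the sum of all distances within groups, and the total length of the minimum spanning trees of the groups. Inter-cluster criteria, such as the spacing studied in \cite{LM}, are not covered.

\subsection{Lower bound}

The \emph{excess} of a partition is its number of points minus its number of groups. We first build an instance in which trees must create a large excess among distant points.

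\begin{lemma}\label{lem:sets}
Let $k$ be large, $q=\lfloor(\log k)/8\rfloor$, $t\in[k^{1/8},k^{1/4}]$ an even integer, and $t<b\le2t$. There is a set of $k+t$ points in $\{0,1\}^b$, including the $b$ unit vectors, with the following property. Every explainable partition has a restriction of excess $t/2$ in which any two points of the same group differ in at least $q-1$ coordinates.
\end{lemma}

\begin{proof}
Add to the unit vectors the indicator vectors of $k+t-b$ independent uniform $q$-subsets of $[b]$. Two subsets share more than $q/2$ elements with probability at most $2^q(q/b)^{q/2}=k^{-\Omega(\log k)}$. A fixed $W\subseteq[b]$ with $|W|\ge b/4$ contains each subset with probability at least $5^{-q}\ge k^{-0.3}$. By the Chernoff bound, it contains at most $t$ of them with probability $\exp(-\Omega(k^{0.7}))$. There are at most $2^{2k^{1/4}}$ sets $W$, so we can fix a choice for which none of these events occurs. Any two points then differ in at least $q-1$ coordinates, unless both are unit vectors.

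A box containing two unit vectors contains the origin, so at most one leaf of a tree has two of them. Let $W$ index the unit vectors in that leaf, and let $W=\emptyset$ if there is no such leaf. If $|W|\ge t/2\ge b/4$, the leaf contains all 0--1 vectors supported on $W$, and we keep $t/2+1$ of the added ones. Otherwise we delete the unit vectors indexed by $W$. More than $k+t/2$ points remain, in at most $k$ groups, and we delete further points until the excess is $t/2$.
\end{proof}

\begin{thm}\label{thm:axiom}
For $1\le p<\infty$, the price of explainability of every $\gamma$-regular objective under the $\ell_p$ distance is $\Omega((\log k)^{1/p})$, where the constant depends only on $\gamma$.
\end{thm}

\begin{proof}
Let $h(t)$ be the infimum of $F$ over the partitions of excess $t\ge1$ in which all distances within groups are at least 1. Axiom (A2) gives $h(t)\ge1/\gamma$ and, applied to a regular simplex, $h(t)\le(t+1)^\gamma$.

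There are at least $(\log k)/8-1$ powers of two $t$ in $[k^{1/8},k^{1/4}]$. The product of $h(t)/h(t/2)$ over them is at most $\gamma(k^{1/4}+1)^\gamma$. So, for large $k$, one of them satisfies $h(t)\le8^\gamma h(t/2)$.

For this $t$, take a partition $\mathcal C_0$ from the definition of $h(t)$ with $F(\mathcal C_0)\le2h(t)$. Let $b$ be the number of points in its non-singleton groups. There are $b-t$ such groups, and $t<b\le2t$. Consider the instance of Lemma \ref{lem:sets}. Split the unit vectors into groups of the same sizes as these groups, and leave the other points as singletons. This partition has $k$ groups, and all distances within them are at most 2. Comparing it with $\mathcal C_0$ by (A1) gives $OPT_{unr}\le4\gamma h(t)$.

Now take an explainable partition and let $\lambda=(q-1)^{1/p}$. The restriction given by Lemma \ref{lem:sets}, scaled by $1/\lambda$, costs at least $h(t/2)$. By (A1), $OPT_{exp}\ge\lambda h(t/2)/\gamma$. The price is thus at least $\lambda/(4\gamma^28^\gamma)$.
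\end{proof}

\subsection{Upper bound}

For $p=1$, the price of $k$-medians is $O(\log k)$ \cite{GPSY,MS23}. By Theorem \ref{thm:axiom}, it has the smallest price among all regular objectives, up to a constant factor. The restriction $p<\infty$ is necessary, as we see by using the clean cuts of \cite{LM}.

\begin{prop}
Under the $\ell_\infty$ distance, the price of explainability for the sum of diameters is 1.
\end{prop}

\begin{proof}
Start from an optimal partition. As long as possible, apply cuts that separate some of its groups without splitting any. At a leaf of the resulting tree, the intervals spanned by the groups have a connected union in every coordinate, since otherwise another cut would be available. Hence the diameter of the leaf is at most the sum of the diameters of its groups.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{BS} C.~Bennett and R.~Sharpley. \emph{Interpolation of Operators}. Academic Press, 1988.
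\bibitem{CS} D.~Chakrabarty and C.~Swamy. Approximation algorithms for minimum norm and ordered optimization problems. STOC 2019.
\bibitem{CH} M.~Charikar and L.~Hu. Near-optimal explainable $k$-means for all dimensions. SODA 2022. arXiv:2106.15566.
\bibitem{DFMR} S.~Dasgupta, N.~Frost, M.~Moshkovitz and C.~Rashtchian. Explainable $k$-means and $k$-medians clustering. ICML 2020. arXiv:2002.12538.
\bibitem{EMN} H.~Esfandiari, V.~Mirrokni and S.~Narayanan. Almost tight approximation algorithms for explainable clustering. SODA 2022. arXiv:2107.00774.
\bibitem{GJPS} B.~Gamlath, X.~Jia, A.~Polak and O.~Svensson. Nearly-tight and oblivious algorithms for explainable clustering. NeurIPS 2021. arXiv:2106.16147.
\bibitem{G} T.~Gonzalez. Clustering to minimize the maximum intercluster distance. \emph{Theoretical Computer Science} 38, 1985.
\bibitem{GPSY} A.~Gupta, M.~R.~Pittu, O.~Svensson and R.~Yuan. The price of explainability for clustering. FOCS 2023. arXiv:2304.09743.
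\bibitem{K} J.~Kleinberg. An impossibility theorem for clustering. NIPS 2002.
\bibitem{LM} E.~Laber and L.~Murtinho. On the price of explainability for some clustering problems. ICML 2021. arXiv:2101.01576.
\bibitem{MPS} K.~Makarychev, I.~Papanikolaou and L.~Shan. Dynamic algorithm for explainable $k$-medians clustering under $\ell_p$ norm. NeurIPS 2025. arXiv:2512.01150.
\bibitem{MS21} K.~Makarychev and L.~Shan. Near-optimal algorithms for explainable $k$-medians and $k$-means. ICML 2021. arXiv:2107.00798.
\bibitem{MS23} K.~Makarychev and L.~Shan. Random cuts are optimal for explainable $k$-medians. NeurIPS 2023.
\end{thebibliography}

\end{document}
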